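# The Optimal Rate of Deflated Value Iteration for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflated Dynamics Value Iteration (DDVI) evaluates a policy at the rate $\gamma|\lambda_{s+1}|$ by splitting off a rank-$s$ part of its transition matrix. For Control it has a guarantee only when $s=1$, and higher ranks were left open. We show that the rate does not carry over: rank-$2$ DDVI with greedy policies already cycles on three states. We then consider all rules for choosing a rank-$s$ splitting that converge on every MDP and, like Hotelling's deflation, solve diagonalizable rank-$2$ chains in one step. For every positive transition matrix $P$, we determine their best rate as $\gamma\to1$. It is the smallest second eigenvalue modulus of a Markov chain that has the stationary distribution of $P$ and differs from $P$ by rank at most $s-1$. On symmetric $n$-state chains with $s/2$ slow modes, where DDVI evaluates policies at a constant rate, this is $1-\Theta(s/n)$ in the worst case. A second lower bound covers Wielandt and Schur deflation and all discount factors. We also show that a small linear program in each iteration restores the rate $\gamma|\lambda_{s+1}|$.

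## 1 Introduction

Value Iteration (VI) solves both basic problems of planning, Policy Evaluation (PE) and Control, with error $O(\gamma^k)$ after $k$ iterations. Its running time therefore grows with the horizon $1/(1-\gamma)$.

Lee, Rakhsha, Ryu, and Farahmand (2025) proposed DDVI to remove this dependence. They subtract from the transition matrix $P$ a matrix $E$ that carries its top $s$ eigenvalues, and they obtain the rate $\gamma|\lambda_{s+1}|$ for PE. For Control they prove the rate $\gamma|\lambda_2|$ when $s=1$, and they leave general $s$ as future work. Later analyses of deflation for Control also concern rank one (Kolarijani et al., 2025; D. Lee, 2026). A rank-one deflation only adds constants to the iterates, so it produces the same policies as VI. Finding good policies sooner requires a higher rank.

We determine how much a higher rank can give. To see the difficulty, follow the Bellman residual $g=T^\pi V-V$ through one step. VI maps $g$ to $\gamma Pg$, and policy iteration maps it to $0$. Both keep a nonnegative residual nonnegative. DDVI with Hotelling's deflation maps $g$ to $\gamma(P-E)g$, so it can overshoot at some state $x$. For a fixed policy this is harmless. In Control, the overshoot can make it greedy to stay at $x$ forever at a small cost, and the next deflated step multiplies that cost by the horizon.

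Our lower bound rests on two ideas. The first is that this effect can always be closed into a cycle by adding two actions. A rule that converges on every MDP must therefore move the residual by a nearly *stochastic* matrix, modulo constants. The second is that sparse chains are rigid. A rank-$s$ change that keeps such a chain stochastic moves only $O(s)$ of its $n$ units of probability mass, so it cannot open a bottleneck. Together they show that the gap $1-\gamma|\lambda_{s+1}|$ available in PE can shrink by a factor of order $n/s$ in Control.

Section 2 fixes notation. Section 3 gives the optimal rate and its worst case. Section 4 treats Wielandt and Schur deflation and short horizons, and Section 5 gives the nonlinear remedy. Prior works are discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background

We write $\|\cdot\|$ for the $\ell^\infty$ norm and its operator norm, $\rho(\cdot)$ for the spectral radius, and $e_x$ for unit vectors. Inequalities between vectors or matrices are entrywise. The eigenvalues of a stochastic matrix are ordered as $1=\lambda_1\ge|\lambda_2|\ge\cdots$. The notation $\tilde O(a^k)$ means $O((a+\epsilon)^k)$ for every $\epsilon>0$.

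We write $f\equiv f'$ if $f-f'$ is constant. The span $\mathrm{sp}(f)=\max f-\min f$ is a norm on vectors modulo constants, and $\|\cdot\|_{\rm sp}$ is its operator norm. A stochastic matrix has $\|P\|_{\rm sp}\le1$, and its spectral radius modulo constants is $|\lambda_2|$.

**Markov Decision Process.** Our MDPs have $n\ge3$ states, finitely many actions, and discount factor $\gamma\in(0,1)$. The Bellman operators are $T^\pi V=r^\pi+\gamma P^\pi V$ and $T^\star V=\max_\pi T^\pi V$, with fixed points $V^\pi$ and $V^\star$. A policy is greedy for $V$ if $T^\pi V=T^\star V$.

**Deflated Dynamics Value Iteration.** With relaxation parameter $\alpha=1$, the value that Lee et al. (2025) use for Control, DDVI for PE reads
$$V^{k+1}=V^k+(I-\gamma E)^{-1}(T^\pi V^k-V^k),\qquad E=\sum_{i=1}^s\lambda_iu_iv_i^\top .$$
Hotelling's deflation uses right and left eigenvectors. Wielandt's uses right eigenvectors $u_i$ and any biorthogonal $v_i$. Schur's uses Schur vectors $u_i=v_i$. We take $u_1\propto\mathbf 1$ and $E$ real.

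We use four known results.

**Fact 1** (Sensitivities; cf. Dasgupta et al., 2009). *For every subspace $F\subseteq\mathbb R^n$ there is a vector $\sigma\ge0$ with $\sum_y\sigma(y)\le\dim F$ such that $|\phi(y)|\le\sigma(y)\|\phi\|_1$ for all $\phi\in F$ and all $y$.*

One takes $\sigma=\sum_i|\phi_i|$ for an Auerbach basis $(\phi_i)$ of $(F,\|\cdot\|_1)$.

**Fact 2** (Expanders; Friedman, 2008). *For every $\lambda\in(0,1)$ there is $D\ge4$ such that, for all large $m$, some simple $D$-regular graph on $m$ vertices has a random walk matrix $K$ with $|\lambda_2(K)|\le\lambda$.*

**Fact 3** (Subset selection; Avron and Boutsidis, 2013). *Let $F\subseteq\mathbb R^n$ have dimension $j<s\le n$. There is a set $S$ of at most $s$ coordinates such that*
$$\sum_{x\in S}f(x)^2\ge\Big(\frac{\sqrt s-\sqrt j}{\sqrt s+\sqrt n}\Big)^2\|f\|_2^2\qquad\text{for all }f\in F.$$

**Fact 4** (Weyl's majorant theorem; Bhatia, 1997). *For $p>0$, the eigenvalues $\lambda_i$ and singular values $\varsigma_i$ of a square matrix satisfy $\sum_i|\lambda_i|^p\le\sum_i\varsigma_i^p$.*

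## 3 Deflation for Control

### 3.1 Deflation Rules

In Control, the deflation matrix has to follow the greedy policy. We allow it to do so in an almost arbitrary way.

Fix $n$ and $\gamma$. A **rule of rank $s$** assigns to each stochastic matrix $P$ a real matrix $E(P)$ of rank at most $s$. We require that $E(P)\mathbf 1=\mathbf 1$, that $I-\gamma E(P)$ is invertible, and that $E(P)$ has rank one when $P$ does. The rule defines the iteration
$$V^{k+1}=V^k+\big(I-\gamma E(P^{\pi_k})\big)^{-1}(T^\star V^k-V^k),\qquad\pi_k\text{ greedy for }V^k.\tag{1}$$
A rule may be discontinuous, may depend on $\gamma$, and need not involve eigenvectors.

- A rule is **safe** if (1) converges to $V^\star$ on every MDP from every $V^0$.
- A rule is **exact** if $E(P)=P$ for every diagonalizable $P$ of rank at most $2$. Equivalently, it evaluates such policies in one step.

Hotelling's deflation with $s\ge2$ is exact. So is any rule that guarantees $\|V^k-V^\pi\|\le C_P|\lambda_{s+1}|^{ak}\|V^0-V^\pi\|$ for all $k\ge1$ on diagonalizable chains, with $s\ge2$ and any constants $C_P,a>0$. The spectral deflations are undefined or complex for some matrices. Our lower bounds hold however they are completed there.

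For a given $P$ and rule, write
$$A=I-\gamma P,\qquad M=(I-\gamma E(P))^{-1},\qquad G=I-MA,\qquad Q=I-AM .$$
While a policy with matrix $P$ is in use, each step multiplies $V^k-V^\pi$ by $G$ and its residual by $Q=AGA^{-1}$. Both matrices annihilate $\mathbf 1$. We call $\rho(G)$ the **rate of the rule at $P$**. It governs the asymptotic convergence of a safe rule when the unique optimal policy has matrix $P$.

**Example.** Let $\gamma=0.99$. The first action has
$$P=\begin{pmatrix}0.1&0.2&0.7\\0.2&0.1&0.7\\0&0&1\end{pmatrix},\qquad r=0.01\begin{pmatrix}1\\1\\1\end{pmatrix}+\frac12\begin{pmatrix}1\\1\\0\end{pmatrix}+\frac12\begin{pmatrix}1\\-1\\0\end{pmatrix}.$$
The three vectors are eigenvectors for $1$, $0.3$, and $-0.1$. The second action jumps to state $1$ with reward $0$.

At $V^0=0$ the first action is greedy. Rank-$2$ Hotelling deflation multiplies the three components of $r$ by $100$, $1/0.703$, and $1$, so $V^1\approx(2.211,\,1.211,\,1)$. At $V^1$ the first action has backups of about $(2.162,\,1.261,\,1)$, while the second gives $2.189$ in every state. The second action is greedy and is evaluated exactly, so $V^2=0=V^0$. Schur deflation gives the same cycle modulo constants.

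### 3.2 Safe Rules Are Rewirings

Safe rules exist at every rank. Let $\omega^\top=\frac{1-\gamma}{n}\mathbf 1^\top A^{-1}$ be the discounted occupancy distribution of $P$ from a uniform start.

**Proposition 3.1.** *Let $s\ge2$. For each $P$, choose a stochastic matrix $P'$ with $\omega^\top P'=\omega^\top P$ and $\operatorname{rank}(P-P')\le s-1$, taking $P'=\mathbf 1\omega^\top P$ when $\operatorname{rank}P\le2$. Then*
$$M=A^{-1}\big(I-\gamma P'+\gamma\mathbf 1\omega^\top P\big)$$
*defines a safe exact rule of rank $s$. Its rate at $P$ is $\gamma|\lambda_2(P')|$.*

The choice $P'=P$ gives rank-$1$ DDVI, and $P'=\mathbf 1\omega^\top P$ gives policy iteration. Forming $M$ requires linear solves with $A$, so we use these rules to prove tightness and make no claim about their cost.

The main step is the converse. For $P>0$ with stationary distribution $\mu$, define its set of **rewirings** as
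$$\mathcal C_s(P)=\{P'\text{ stochastic}:\ \mu^\top P'=\mu^\top,\ \operatorname{rank}(P-P')\le s-1\}.$$

**Proposition 3.2.** *Let all entries of $P$ be at least $\epsilon>0$, and let $1-\gamma\le\epsilon^3$. For every safe exact rule of rank $s$, there is $P'\in\mathcal C_s(P)$ with*
$$\|Q-P'\|_{\rm sp}\le9(1-\gamma)/\epsilon^3 .$$

### 3.3 The Optimal Rate

The two propositions identify the quantity that replaces $|\lambda_{s+1}|$ in Control.

**Theorem 3.3.** *For every stochastic $P>0$ and $2\le s\le n$,*
$$\lim_{\gamma\to1}\ \inf\rho(G)\ =\ \min_{P'\in\mathcal C_s(P)}|\lambda_2(P')|,$$
*where the infimum is over all safe exact rules of rank $s$ for the discount factor $\gamma$.*

The next theorem measures how far this can be from $|\lambda_{s+1}|$.

**Theorem 3.4.** *Fix $\lambda\in(0,1)$. There are $c,C>0$, depending only on $\lambda$, such that the following holds for $2\le j\le s\le n$.*

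*(a) If $j$ divides $n$, there is a symmetric $P>0$ with $|\lambda_{j+1}|\le\lambda$ at which, whenever $1-\gamma\le n^{-9}$, every safe exact rule of rank $s$ satisfies*
$$\rho(G)\ge1-C\,\frac sn\log\frac{2s}{j},\qquad\text{and}\qquad\|G^k\|\ge\frac14\ \text{ for all }k\le\frac{cn}{s}.$$

*(b) If $j<s$, then for every $\gamma$ there is a safe exact rule of rank $s$ that satisfies, at every symmetric $P$,*
$$\rho(G)\le\gamma\Big(1-(1-|\lambda_{j+1}|)\frac{(\sqrt s-\sqrt j)^2}{4n}\Big).$$

**Discussion.** For $s=2j$ the bounds match, and the optimal worst-case rate is $1-\Theta(s/n)$. For $j=2$, rank-$2$ DDVI evaluates the chain in (a) at the rate $\gamma\lambda$ or better, with $\lambda$ as small as we like. A safe exact rule needs rank $\Omega(n)$ to reduce the error below a quarter in a bounded number of steps. The chain is symmetric, so ill-conditioned eigenvectors play no role.

The proof uses safety only on MDPs with at most three actions. All its comparisons between actions are strict, so the cycles do not depend on tie-breaking and survive small changes of the rewards. Assuming a unique optimal policy therefore does not help.

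## 4 Inexact Rules and Short Horizons

Wielandt and Schur deflation are not exact, and Theorem 3.4(a) needs a long horizon. On sparse chains, a different argument removes both restrictions. It shows that the correction $(M-I)g$ added to the VI step must be nearly harmonic outside $O(s)$ states.

**Theorem 4.1.** *Let $\gamma\ge1/2$. Suppose that $P$ has zero diagonal, at most $D$ nonzero entries per column, and no entry above $1-\delta$, where $\delta>0$. For every safe rule of rank $s$, there is a set $S$ of at most $25(D+1)s/\delta$ states such that, for every $g\in\mathbb R^n$, the vector $h=(M-I)g$ satisfies*
$$|h(x)-(Ph)(x)|\le\frac{52}{\delta}(1-\gamma)\big(\mathrm{sp}(g)+\mathrm{sp}(h)\big)\qquad\text{for all }x\notin S.$$

**Corollary 4.2.** *Let $P$ be as in Theorem 4.1 and let $s\ge2$. Suppose that $\lambda_2\notin\{0,1\}$ is real and that its deflated eigenvector has more than $25(D+1)s/\delta$ nonzero entries. Then, for all $\gamma$ close to $1$, no rule that applies Hotelling, Wielandt, or Schur deflation of rank $s$ to $P$ is safe.*

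To treat arbitrary rules, we measure the horizon that remains after deflation:
$$\tau=\|(I-\gamma E(P))A^{-1}\|_{\rm sp}=\|(I-Q)^{-1}\|_{\rm sp}.$$
Any guarantee $\|Q^k\|_{\rm sp}\le B\varrho^k$ with $\varrho<1$ has $B/(1-\varrho)\ge\tau$.

**Corollary 4.3.** *Fix $\lambda\in(0,1)$. There is $c>0$ such that, for all even $n$, all $s<n$, and all $\gamma\in(0,1)$, there is a symmetric $P$ with $|\lambda_3|\le\lambda$ at which every safe rule of rank $s$ has*
$$\tau\ge c\min\Big\{\frac ns,\ \frac1{1-\gamma}\Big\}.$$

On this chain, rank-$2$ Hotelling deflation has $\tau=O(\log n)$, and rank-$1$ DDVI has $\tau\le1/(1-\gamma)$. Hence no safe rule of rank $s\le(1-\gamma)n$ improves $\tau$ over rank one by more than a constant factor.

## 5 Deflation with a Linear Program

The lower bounds concern corrections that are linear in the residual. The deflated subspace itself remains useful. Let $U(P)$ be a real $P$-invariant subspace that contains $\mathbf 1$. Start from $V^0$ with $T^\star V^0\ge V^0$, for instance a very negative constant, and set
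$$V^{k+1}\in\arg\max\big\{\mathbf 1^\top V:\ V\in T^\star V^k+U(P^{\pi_k}),\ T^{\pi_k}V\ge V\big\},\tag{2}$$
where $\pi_k$ is greedy for $V^k$. This is a linear program in $\dim U(P^{\pi_k})$ variables.

**Theorem 5.1.** *Iteration (2) converges to $V^\star$ on every MDP. Suppose that the optimal policy $\pi^\star$ is unique and that $U(P^{\pi^\star})$ is an invariant subspace for the top $s$ eigenvalues of $P^{\pi^\star}$. Then $\|V^k-V^\star\|=\tilde O(|\gamma\lambda_{s+1}|^k)$.*

## 6 Conclusion

A matrix splitting that is safe and exact must act, at long horizons, as a low-rank rewiring of the Markov chain. This gives its optimal rate at every positive transition matrix and a worst case of $1-\Theta(s/n)$. The rank-one Control theorem of Lee et al. (2025) thus does not extend to higher-rank DDVI, although a nonlinear step recovers the rate.

Three questions remain. Theorem 3.4 leaves a logarithmic gap when $j\ll s$. For inexact rules we bound $\tau$ but not the spectral radius. Finally, our bounds do not cover damped updates, or rules that also use past iterates or the other actions of the MDP.

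## References

- H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- D. P. Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. *Oper. Res. Lett.*, 1995.
- D. P. Bertsekas and D. A. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automat. Control*, 1989.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.
- G. Ciaramella and T. Vanzan. On the asymptotic optimality of spectral coarse spaces. arXiv:2103.09598, 2021.
- A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 2009.
- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Oper. Res.*, 2003.
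- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.
- M. Gargiani, R. Sieber, E. Balta, D. Liao-McPherson, and J. Lygeros. Inexact policy iteration methods for large-scale Markov decision processes. arXiv:2404.06136, 2024.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Oper. Res.*, 2022.
- A. S. Kolarijani, T. Ok, P. Mohajerin Esfahani, and M. A. Sharifi Kolarijani. Rank-one modified value iteration. *ICML*, 2025.
- D. Lee. Switching-geometry analysis of deflated Q-value iteration. arXiv:2605.10811, 2026.
- J. Lee, A. Rakhsha, E. K. Ryu, and A.-m. Farahmand. Deflated dynamics value iteration. *TMLR*, 2025. arXiv:2407.10454.
- J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.
- J. MacQueen. A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.*, 1966.
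- E. L. Porteus. Bounds and transformations for discounted finite Markov decision chains. *Oper. Res.*, 1975.
- M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Sci.*, 1978.
- A. Rakhsha, A. Wang, M. Ghavamzadeh, and A.-m. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.
- M. A. Sharifi Kolarijani and P. Mohajerin Esfahani. From optimization to control: Quasi policy iteration. arXiv:2311.11166, 2023.
- O. Shlakhter, C.-G. Lee, D. Khmelev, and N. Jaber. Acceleration operators in the value iteration algorithms for Markov decision processes. *Oper. Res.*, 2010.
- R. S. Varga. *Matrix Iterative Analysis*. Prentice-Hall, 1962.

## A Prior Works

**Deflation for Control.** Corrections along $\mathbf 1$ go back to MacQueen (1966). Bertsekas (1995) allowed other single directions, and Bertsekas and Castañon (1989) attacked several slow modes by adaptive aggregation. The closest results to ours are the rank-one guarantees of Lee et al. (2025, Theorem 4.1) and Kolarijani et al. (2025), and the joint spectral radius analysis of D. Lee (2026), which is also for rank one. Quasi-policy iteration (Sharifi Kolarijani and Mohajerin Esfahani, 2023) has the form (1) with a matrix built from the iterates. It secures convergence by safeguarding or backtracking, so it lies outside our class.

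**Matrix splitting and monotonicity.** Nonnegativity is a classical sufficient condition for convergence (Varga, 1962; Porteus, 1975; Puterman and Shin, 1978), and the proof of Proposition 3.1 follows that tradition. Rakhsha et al. (2022) and Gargiani et al. (2024) obtain convergence in Control when the model or the evaluation step is accurate enough. Proposition 3.2 goes in the other direction and shows that nonnegativity is necessary. Iteration (2) applies the approximate linear program (de Farias and Van Roy, 2003) and the feasibility-preserving acceleration of Shlakhter et al. (2010) to the deflated subspace.

**Lower bounds and optimal rates.** Goyal and Grand-Clément (2022) and J. Lee and Ryu (2023) prove lower bounds under a span condition, which deflation does not satisfy. Ciaramella and Vanzan (2021) show that spectral coarse spaces need not be optimal for linear systems. The minimum in Theorem 3.3 is a variant of the fastest mixing chain problem (Boyd et al., 2004), with a rank constraint in place of a graph constraint.

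## B Proof of Theoretical Results

### B.1 Two Ways to Cycle

An action is described by its transition matrix and reward vector. Adding a constant to $V$ does not change the greedy actions.

**Lemma B.1.** *Let $d\equiv Mg$. If $g+\gamma Pd<(\min g+\gamma d(x))\mathbf 1$ for some state $x$, then the rule is not safe.*

*Proof.* The hypothesis forces $d$ to be nonconstant. Choose $c<\min g$ with $g+\gamma Pd<(c+\gamma d(x))\mathbf 1$, and take the actions $(P,g)$ and $(\mathbf 1e_x^\top,c\mathbf 1)$.

At any $V\equiv0$ the first action is strictly greedy in every state, and the next iterate is $\equiv d$. At any $V\equiv d$ the second action is strictly greedy in every state. Its deflation matrix has rank one and fixes $\mathbf 1$, so its range consists of constants. The next iterate is therefore $\equiv T^\star V\equiv0$. ∎

**Lemma B.2.** *Let $g\ge0$ and $d=Mg$. Let $P_1$ be a diagonalizable stochastic matrix of rank at most $2$, let $r_1\le g$, and let $Y=(I-\gamma P_1)^{-1}r_1$. Suppose that for some state $y$, entrywise,*
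$$r_1+\gamma P_1d>\max\{g+\gamma Pd,\ \gamma d(y)\mathbf 1\},\tag{3}$$
$$\gamma Y(y)\mathbf 1>\max\{g+\gamma PY,\ Y\}.\tag{4}$$
*Then the rule is not both safe and exact.*

*Proof.* Suppose that it is exact. Take the actions $(P,g+\iota\mathbf 1)$, $(P_1,r_1)$, and $(\mathbf 1e_y^\top,0)$, with $\iota>0$ small. At $V^0=0$ the first is strictly greedy, so $V^1\equiv d$. By (3) the second is then strictly greedy, so $V^2=Y$. By (4) the third is then strictly greedy, so $V^3=0$. ∎

### B.2 Proof of Proposition 3.1

**Lemma B.3.** *If $T^\star U^k\ge U^k$ and $\mathbf 1^\top U^{k+1}\ge\mathbf 1^\top T^\star U^k$ for all $k$, then $U^k\le V^\star$ and $U^k\to V^\star$.*

*Proof.* Monotonicity of $T^\star$ gives $U^k\le V^\star$. The residuals $g^k=T^\star U^k-U^k$ are nonnegative and satisfy $\sum_k\mathbf 1^\top g^k\le\mathbf 1^\top(V^\star-U^0)$. Hence $\|V^\star-U^k\|\le\|g^k\|/(1-\gamma)\to0$. ∎

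Put $\nu^\top=\omega^\top P$. The matrix $Q=\gamma(P'-\mathbf 1\nu^\top)$ annihilates $\mathbf 1$ and equals $\gamma P'$ modulo constants. So $\rho(Q)=\gamma|\lambda_2(P')|<1$, and $M=A^{-1}(I-Q)$ is invertible.

Set $E=\gamma^{-1}M^{-1}(M-I)$. From $M\mathbf 1=\mathbf 1/(1-\gamma)$ we get $E\mathbf 1=\mathbf 1$. From $M-I=\gamma A^{-1}(P-P'+\mathbf 1\nu^\top)$ we get $\operatorname{rank}E\le s$. If $P'=\mathbf 1\nu^\top$, then $M=A^{-1}$ and $E=P$. Thus we have an exact rule of rank $s$.

For safety, let $V^k$ follow (1), and let the index $k$ refer to the matrices of $\pi_k$. Choose $U^0\equiv V^0$ with $T^\star U^0\ge U^0$, and define
$$g^k=T^\star U^k-U^k,\qquad U^{k+1}=U^k+A_k^{-1}(I-\gamma P_k')g^k .$$
Suppose that $V^k=U^k+c\mathbf 1$. Then $\pi_k$ is greedy for $U^k$, and $T^\star V^k-V^k=g^k-(1-\gamma)c\mathbf 1$. Therefore
$$V^{k+1}=U^k+M_kg^k=U^{k+1}+\frac{\gamma}{1-\gamma}(\nu_k^\top g^k)\mathbf 1.\tag{5}$$
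By induction, (5) holds for all $k$, and
$$g^{k+1}\ge T^{\pi_k}U^{k+1}-U^{k+1}=\gamma P_k'g^k\ge0 .$$
The condition $\omega^\top P'=\omega^\top P$ gives $\mathbf 1^\top A^{-1}(I-\gamma P')=\mathbf 1^\top$, so $\mathbf 1^\top U^{k+1}=\mathbf 1^\top T^\star U^k$. Lemma B.3 yields $U^k\to V^\star$ and $g^k\to0$. By (5), $V^k\to V^\star$. ∎

### B.3 Proof of Proposition 3.2

Since $n\ge3$, we have $\epsilon\le1/3$ and $\gamma\ge26/27$. We first prove that
$$\text{every entry of }\ I-\gamma(I-P)M\ \text{ is at least }\ -3(1-\gamma)/\epsilon^2.\tag{6}$$
Suppose that this fails at the entry $(x,b)$. With $g=e_b$ and $d=Mg$, this means
$$\gamma\big(d(x)-(Pd)(x)\big)>g(x)+3(1-\gamma)/\epsilon^2.\tag{7}$$
In particular, $x$ does not minimize $d$. Put $\Lambda=2/\epsilon$ and $\eta=(1-\gamma)\Lambda\le2/9$. Let $a$ maximize $d$ over the states other than $x$. We contradict safety in each of three cases.

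*Case 1: $d(a)>\max Pd$.* Let $y\ne x$ minimize $d$. Define $(P_1,r_1)$ as follows. State $x$ is absorbing with reward $-2\eta$. Each $v\ne x$ has reward $g(v)$, moves to $x$ with probability
$$\kappa_v=\frac{g(v)+\eta}{\gamma\Lambda}\in(0,\epsilon),$$
and moves to $a$ otherwise. Then $P_1$ has rank $2$ and the distinct nonzero eigenvalues $1$ and $1-\kappa_a$, so it is diagonalizable. Substitution shows that $Y=-\Lambda(\mathbf 1+e_x)$.

Because $g+\gamma Pd\ge\gamma d(y)\mathbf 1$, only the first comparison in (3) needs checking. At $x$ it follows from (7), since $2\eta<3(1-\gamma)/\epsilon^2$. At $v\ne x$ we need $(P_1d)(v)>(Pd)(v)$. If $d(x)\ge d(a)$, then $(P_1d)(v)\ge d(a)>(Pd)(v)$. If $d(x)<d(a)$, then
$$(Pd)(v)\le(1-\epsilon)d(a)+\epsilon d(x)<(P_1d)(v).$$

For (4), note that $\gamma Y(y)=-\gamma\Lambda>\max Y$. Also, for every $v$,
$$g(v)+\gamma(PY)(v)\le1-\gamma\Lambda-\gamma\Lambda\epsilon<-\gamma\Lambda .$$
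So Lemma B.2 applies.

In the remaining cases, $d(a)\le\max Pd$. Since $\max Pd\le\max d-\epsilon\,\mathrm{sp}(d)$, the state $x$ is the unique maximizer of $d$. By (7), $\gamma\,\mathrm{sp}(d)>3(1-\gamma)/\epsilon^2$, and hence
$$\gamma d(x)-\eta>\gamma\max Pd\ge\gamma d(a).\tag{8}$$

*Case 2: $d(a)\le\max Pd$ and $b=x$.* Here $\min g=0$. The hypothesis of Lemma B.1 holds at $x$ by (7), and at the other states by (8).

*Case 3: $d(a)\le\max Pd$ and $b\ne x$.* Take $y=b$. Each $v\ne b$ moves to $x$ with reward $-\eta$. State $b$ has reward $1$, stays with a probability $p$ slightly below $P_{bb}$, and moves to $x$ otherwise. Then $P_1$ has rank $2$ and the distinct nonzero eigenvalues $1$ and $p$. Its value is
$$Y=-\Lambda\mathbf 1+\ell e_b,\qquad\ell=\frac{1+\eta}{1-\gamma p}.$$
Inequality (3) holds at $v\ne b$ by (8). It holds at $b$ because $(P_1d)(b)>d(b)$ and
$$(P_1d)(b)>P_{bb}d(b)+(1-P_{bb})d(x)\ge(Pd)(b).$$

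For (4), we have $\ell\le(1+\eta)/\epsilon<\Lambda$. So $Y(b)<0$, and $\gamma Y(b)>Y(b)=\max Y$. It remains to check that $\gamma\ell(1-P_{vb})>g(v)$ for all $v$. This is clear for $v\ne b$. For $v=b$ and $p=P_{bb}$, it is equivalent to $\gamma\eta(1-P_{bb})>1-\gamma$, which holds because $\gamma\eta\epsilon=2\gamma(1-\gamma)$. By continuity it holds for $p$ slightly smaller. So Lemma B.2 applies, and (6) is proved.

Now let $W=(I-P)(M-I)$. The range of $M-I=\gamma E(P)M$ has dimension at most $s$ and contains $\mathbf 1$, so $\operatorname{rank}W\le s-1$. Also $W\mathbf 1=0$ and $\mu^\top W=0$.

Put $\zeta=(1-\gamma)/\epsilon^3\le1$. The matrix in (6) equals $(1-\gamma)I+\gamma(P-W)$. Hence every entry of $P-W$ is at least $-4\zeta\epsilon$, which gives $P-W\ge-4\zeta P$. It follows that
$$P'=P-\frac{W}{1+4\zeta}\in\mathcal C_s(P).$$
In particular $\|W\|_{\rm sp}\le2(1+4\zeta)\le10$. Since $\|P\|_{\rm sp}\le1-n\epsilon$, we get $\|M\|_{\rm sp}\le1+10/(n\epsilon)\le4/\epsilon$. Finally, $Q=P-W-(1-\gamma)PM$, so
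$$\|Q-P'\|_{\rm sp}\le4\zeta\|P-P'\|_{\rm sp}+(1-\gamma)\|M\|_{\rm sp}\le8\zeta+4\zeta\epsilon^2\le9\zeta.\qquad∎$$

### B.4 Proof of Theorem 3.3

The set $\mathcal C_s(P)$ is compact, so the minimum exists. Since $Q\mathbf 1=0$, the rate $\rho(G)$ is the spectral radius of $Q$ modulo constants. The spectral radius is uniformly continuous on bounded sets. Proposition 3.2 therefore shows that the lower limit is at least the minimum.

If $\operatorname{rank}P\le2$, the rules of Proposition 3.1 have rate $0$ at $P$, and we are done. Otherwise, let $P'$ attain the minimum, and put $Z=P-P'$ and $Z_\gamma=(I-\mathbf 1\omega^\top)Z$. Then $Z_\gamma\mathbf 1=0$, $\omega^\top Z_\gamma=0$, and $\operatorname{rank}Z_\gamma\le s-1$. As $\gamma\to1$ we have $\omega\to\mu$, and so $Z_\gamma\to Z$.

Fix $t\in(0,1)$. The matrix $P-tZ=(1-t)P+tP'$ is positive. Hence $P-tZ_\gamma$ is an admissible choice in Proposition 3.1 for $\gamma$ close to $1$. The upper limit is thus at most $|\lambda_2(P-tZ)|$. Let $t\to1$. ∎

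### B.5 Proof of Theorem 3.4

**(a)** We may assume that $n/s$ exceeds a large constant depending on $\lambda$. Otherwise both claims are trivial for suitable $c$ and $C$, with $P=\mathbf 1\mathbf 1^\top/n$.

Let $m=n/j$, take $K$ and $D$ from Fact 2, and set
$$P=\Big(1-\frac1n\Big)I_j\otimes K+\frac1{n^2}\mathbf 1\mathbf 1^\top .$$
This is a walk on $j$ disjoint expanders, called blocks, with rare uniform jumps. It is symmetric and has $|\lambda_{j+1}|\le\lambda$. Proposition 3.2 with $\epsilon=n^{-2}$ gives a doubly stochastic $P'\in\mathcal C_s(P)$ with $\|Q-P'\|_{\rm sp}\le\xi:=9n^{-3}$. Consequently,
$$\|Q^k-P'^k\|_{\rm sp}\le(1+\xi)^k-1\le18n^{-2}\qquad\text{for }k\le n.\tag{9}$$

*Rigidity.* The rows of $Z=P-P'$ have $\ell^1$ norm at most $2$ and span at most $s-1$ dimensions. By Fact 1, $|Z_{xy}|\le2\sigma(y)$. The sum of $|Z_{xy}|$ over the directed edges of the expanders is therefore at most $2D(s-1)$.

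Let $B_{xy}=\min\{P'_{xy},P'_{yx}\}$ on these edges, and $B_{xy}=0$ elsewhere. Then $B$ is symmetric and block diagonal, $0\le B\le P'$, and
$$\mathbf 1^\top B\mathbf 1\ge n-1-4D(s-1)\ge n(1-\eta),\qquad\text{where }\eta=4Ds/n.\tag{10}$$
Let $t$ be the largest even integer at most $1/(8\eta)$. Then $t=\Theta(n/s)$ and $t\le n$.

*The rate.* Each block $B_i$ has an eigenvalue at least $\mathbf 1^\top B_i\mathbf 1/m$. Since $t$ is even, (10) and Jensen's inequality give
$$\operatorname{tr}P'^t\ge\operatorname{tr}B^t\ge j(1-\eta)^t\ge7j/8 .$$
Let $\bar Q$ be the map induced by $Q$ modulo constants, viewed on $\mathbf 1^\perp$. Passing to the quotient lowers $\operatorname{tr}P'^t$ by $1$. By (9),
$$\operatorname{tr}\bar Q^t\ge7j/8-1-18/n\ge j/4 .$$

On the other hand, $\|\bar Q\|_2\le1+\sqrt n\,\xi$, because $\|P'\|_2\le1$. Moreover, $Q=\gamma P-A(M-I)$ is a perturbation of $\gamma P$ of rank at most $s$. So all but $2s$ singular values of $\bar Q$ are at most $\lambda$. Fact 4 with $p=t/2$ gives
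$$\operatorname{tr}\bar Q^t\le\rho(G)^{t/2}\Big(2s(1+\sqrt n\,\xi)^{t/2}+n\lambda^{t/2}\Big)\le C_1s\,\rho(G)^{t/2}.$$
Here $C_1\ge1$ depends only on $\lambda$, since $t=\Theta(n/s)$ keeps $(n/s)\lambda^{t/2}$ bounded. Hence
$$1-\rho(G)\le-\log\rho(G)\le\frac2t\log\frac{4C_1s}{j}\le C\,\frac sn\log\frac{2s}j .$$

*The first $t$ iterations.* By (10), some block $X$ has $\sum_{x\in X,\,y\notin X}P'_{xy}\le m\eta$. Start the chain $P'$ uniformly on $X$. Its law never exceeds $1/m$ at any state, so it leaves $X$ with probability at most $\eta$ in each step.

Let $u=\mathbf 1_X-\mathbf 1/j$. Then $u\perp\mathbf 1$, $\mathrm{sp}(u)=1$, $\|u\|_1=2m(1-1/j)$, and
$$u^\top P'^ku\ge m(1-1/j-k\eta).$$
The vector $u$ is an eigenvector of the symmetric matrix $A$, so $u^\top G^ku=u^\top Q^ku$. For $k\le t$, (9) now gives
$$\|G^ku\|\ge\frac{u^\top Q^ku}{\|u\|_1}\ge\frac12-k\eta-\frac9{n^2}\ge\frac14\ge\frac14\|u\| .$$

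**(b)** We use Proposition 3.1, choosing $P'=P$ at nonsymmetric matrices of rank above $2$. At matrices of rank at most $2$ the rate is $0$.

Let $P$ be symmetric of rank above $2$, so that $\omega$ is uniform. Let $F\ni\mathbf 1$ be spanned by its top $j$ eigenvectors, and take $S$ from Fact 3. Let $R$ be the orthogonal projection that replaces the entries on $S$ by their average. Then $P'=RP$ is admissible. Since $RP$ and $RPR$ have the same eigenvalues, $|\lambda_2(P')|$ is the largest value of $|f^\top Pf|$ over unit vectors $f\perp\mathbf 1$ with $Rf=f$, or $0$ if there are none.

Put $\beta=(\sqrt s-\sqrt j)^2/(4n)$. Let $u\in F\cap\mathbf 1^\perp$ be a unit vector with average $\bar u$ on $S$. Fact 3, applied to $u-\bar u\mathbf 1$, gives $\|u-Ru\|_2^2\ge\beta$. So $(u^\top f)^2\le\|Ru\|_2^2\le1-\beta$. The projection of $f$ on $F$ thus has squared norm at most $1-\beta$, and
$$|f^\top Pf|\le1-\beta(1-|\lambda_{j+1}|).\qquad∎$$

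### B.6 Proof of Theorem 4.1

Let $F$ be spanned by the differences of the rows of $E(P)$. These rows have sum $1$, so $\dim F\le s-1$. If $f\perp F$, then $E(P)f\equiv0$, and hence $Mf\equiv f$.

Take $\sigma$ from Fact 1. Let $N_x=\{x\}\cup\{y:P_{xy}>0\}$, and let $S$ be the set of $x$ with $\sum_{y\in N_x}\sigma(y)>\delta/25$. Each state lies in at most $D+1$ of the sets $N_x$, so $|S|\le25(D+1)s/\delta$.

Fix $x\notin S$ and put $\kappa=\delta/12$. Every $\phi\in F$ satisfies
$$\sum_{y\in N_x}|\phi(y)|\le\frac\kappa2\sum_{y\notin N_x}|\phi(y)|.$$
Given values of $f$ on $N_x$, the functional $\phi|_{N_x^c}\mapsto-\sum_{y\in N_x}\phi(y)f(y)$ is therefore well defined, and its norm with respect to $\ell^1$ is at most $\frac\kappa2\max_{N_x}|f|$. By the Hahn–Banach theorem, these values extend to a vector $f\perp F$ with $|f|\le\frac\kappa2\max_{N_x}|f|$ outside $N_x$.

We may assume that $g$ is nonconstant and centered so that $\|g\|=\mathrm{sp}(g)/2$. Put $L=\frac2\kappa(\mathrm{sp}(g)+\mathrm{sp}(h))$, so that $\|g\|\le\kappa L/4$. Choose $f\perp F$ as above so that $g'=g+f$ equals $L$ at $x$ and $-\kappa L$ on $N_x\setminus\{x\}$. Outside $N_x$,
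$$|g'|\le\|g\|+\tfrac\kappa2(L+\|g\|)\le\kappa L .$$
Thus $\min g'=-\kappa L$ and $Mg'\equiv g'+h$. By Lemma B.1, the function
$$\Phi(v)=g'(v)+\gamma\big(P(g'+h)\big)(v)+\kappa L-\gamma\big(L+h(x)\big)$$
is nonnegative at some state. For $v\ne x$ we have $(Pg')(v)\le(1-\delta+\kappa)L$, so
$$\Phi(v)\le3\kappa L+\mathrm{sp}(h)-\gamma\delta L\le(3.5-6)\kappa L<0 .$$
Hence $\Phi(x)\ge0$. Because $P_{xx}=0$, we have $(Pg')(x)=-\kappa L$, and the inequality becomes
$$\gamma\big(h(x)-(Ph)(x)\big)\le(1-\gamma)(1+\kappa)L .$$
Since $\gamma\ge1/2$ and $\kappa\le1/12$, this is the claimed upper bound. Replacing $g$ by $-g$ gives the lower bound. ∎

### B.7 Proof of Corollary 4.2

Let $u$ be the deflated eigenvector. All three deflations satisfy $Eu\equiv\lambda_2u$. For Schur deflation this holds because the second Schur vector is a multiple of $u$ modulo constants.

Take $g=(1-\gamma\lambda_2)u$, so that $h\equiv\gamma\lambda_2u$. If the rule is safe, Theorem 4.1 gives
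$$\gamma|\lambda_2|(1-\lambda_2)|u(x)|\le\frac{156}\delta(1-\gamma)\,\mathrm{sp}(u)\qquad\text{for all }x\notin S.$$
Some $x\notin S$ has $u(x)\ne0$. For $\gamma$ close to $1$, the inequality fails at every state where $u$ is nonzero. ∎

### B.8 Proof of Corollary 4.3

Since $s<n$, some nonconstant $f$ has $E(P)f=0$. So $\tau\ge\mathrm{sp}(f)/\mathrm{sp}(Af)\ge1/2$ at every $P$. We may therefore assume that $n$ and $1/(1-\gamma)$ are large.

Take $K$ from Fact 2 on $n/2$ vertices. Put $\theta=1248(1-\gamma)<1-\lambda$ and
$$P=K\otimes\begin{pmatrix}1-\theta/2&\theta/2\\\theta/2&1-\theta/2\end{pmatrix}.$$
Then $|\lambda_3|\le\lambda$, and the vector $u=\mathbf 1\otimes(1,-1)^\top$ has eigenvalue $1-\theta$. Theorem 4.1 applies with $\delta=1/2$ and gives $|S|\le50(2D+1)s$.

Let $g=(I-\gamma E(P))u$, so that $h=u-g$. We have $\mathrm{sp}(g)\le\tau\,\mathrm{sp}(Au)\le4\theta\tau$. If $\tau\ge1/(8\theta)$, we are done. Otherwise $\mathrm{sp}(g)\le1/2$ and $\mathrm{sp}(g)+\mathrm{sp}(h)\le3$.

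Theorem 4.1 then gives $|h-Ph|\le\theta/4$ outside $S$. On $S$ we have $|h-Ph|\le\theta+\mathrm{sp}(g)\le6\theta\tau$. By the symmetry of $P$,
$$\frac{3\theta}4\le\theta\Big(1-\frac{u^\top g}n\Big)=\frac{u^\top(h-Ph)}n\le\frac\theta4+\frac{6\theta\tau|S|}n .$$
Hence $12\,\tau|S|\ge n$. ∎

### B.9 Proof of Theorem 5.1

Suppose that $T^\star V^k\ge V^k$. Then $T^{\pi_k}T^\star V^k\ge T^{\pi_k}V^k=T^\star V^k$, so $T^\star V^k$ is feasible in (2). Every feasible $V$ satisfies $T^\star V\ge V$, and hence $V\le V^\star$. The maximum therefore exists, and by induction the iterates satisfy the hypotheses of Lemma B.3. This proves convergence.

If $\pi^\star$ is unique, then $\pi_k=\pi^\star$ for all large $k$. Write $P=P^{\pi^\star}$. From then on,
$$V^{k+1}-V^\star\in\gamma P(V^k-V^\star)+U(P).$$
The map induced by $P$ on $\mathbb R^n/U(P)$ has spectral radius $|\lambda_{s+1}|$. So the distance $\Delta_k$ from $V^k-V^\star$ to $U(P)$ is $\tilde O(|\gamma\lambda_{s+1}|^k)$.

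The affine space in (2) contains a point $V$ with $\|V-V^\star\|=\Delta_{k+1}$. This point satisfies $T^{\pi^\star}V-V\ge-2\Delta_{k+1}\mathbf 1$, so $V-\frac{2\Delta_{k+1}}{1-\gamma}\mathbf 1$ is feasible. Since $V^{k+1}$ is optimal and $V^{k+1}\le V^\star$,
$$\|V^\star-V^{k+1}\|\le\mathbf 1^\top(V^\star-V^{k+1})\le\frac{3n\,\Delta_{k+1}}{1-\gamma}.\qquad∎$$
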